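\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\hP}{\hat{\mathbb P}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[The converse of the $\varepsilon$-Nash theorem]{The converse of the $\varepsilon$-Nash theorem for scalar risk-sensitive LQG graphon games: a sharp risk threshold on short horizons}
\author{Claude}
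\date{Autonomous unpublished manuscript}


\begin{abstract}
Chen and Huang showed that the solution of a risk-sensitive linear-quadratic-Gaussian graphon mean-field game yields an asymptotic Nash equilibrium, under hypotheses that include $BR^{-1}B^\top-2\gamma\sigma\sigma^\top\ge0$. This paper asks whether, conversely, every asymptotic Nash equilibrium approaches that solution. We treat scalar models with constant coefficients, nondegenerate noise and coupling through the costs. There the condition reads $\theta:=2\gamma\sigma^2R/B^2\le1$. Suppose that $\theta\le 1$, the terminal coupling is nonzero, and the network has a dominating set of $o(N)$ agents. Then the converse fails on every horizon: the trajectories of any Lipschitz feedback law are, outside that set, limits of asymptotic Nash equilibria. If all weights are positive, only one agent has to observe the others. The strategies are Lipschitz state feedbacks for $\theta<1$, while for $\theta=1$ the observing agents use memory. For $\theta>1$ and short horizons we prove the converse: in every asymptotic Nash equilibrium, the state, control and cost of every agent converge to those of the graphon solution. No uniform bound on gains or costs is assumed.
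\end{abstract}

\maketitle

\section{Introduction}

A mean-field game (MFG) replaces a large non-cooperative game by a control problem and a consistency condition \cite{HMC,LL}. Graphon mean-field games (GMFGs) do the same for agents on a large network \cite{CaH}. The replacement can be justified in two directions. An $\varepsilon$-Nash theorem says that the limit strategies are almost an equilibrium of the $N$-player game. Its converse says that all approximate equilibria of the $N$-player game are close to solutions of the limit model. Only the converse makes the limit model a prediction.

For risk-neutral costs and closed-loop strategies, exact equilibria were treated through the master equation in \cite{CDLL}. Lacker \cite{La} proved that all limits of approximate equilibria are weak mean-field equilibria; see \cite{LLF,Dj} for extensions. The results of \cite{La,LLF} require nondegenerate noise and a compact action set. In the opposite direction, folk theorems produce many equilibria by threats of punishment. They are known when controls are observed \cite{BCR}, and Cardaliaguet and Rainer \cite{CR} obtained one for ergodic games, where a deviation is eventually detected from the states.

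Risk-sensitive MFGs have been studied in \cite{TZB,SBR,LFB,WH}, among others. In the linear-quadratic-Gaussian (LQG) case even the direct theorem is delicate, because an unbounded cost is exponentiated. Chen and Huang \cite[Theorem 5.6]{CH} proved it on graphons, with $\varepsilon\to0$ and against centralized feedback deviations. Their hypothesis on the risk parameter is
\begin{equation}\label{H4}
 BR^{-1}B^\top-2\gamma\sigma\sigma^\top\ge0 ,
\end{equation}
labeled (H4) there, and it serves to make a Riccati equation globally solvable. We know of no earlier converse theorem, or counterexample to one, for this model.

This paper shows that \eqref{H4} also decides whether the theorem of \cite{CH} can be improved to a characterization. We consider the scalar, constant-coefficient case of their model, with $B\sigma\neq0$ and no coupling in the dynamics. Put $\theta=2\gamma\sigma^2R/B^2$, so that \eqref{H4} means $\theta\le1$. The results are the following.

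\begin{itemize}
\item Let $\theta\le1$, let the terminal coupling $Q_f\Gamma_f$ be nonzero, and let the network have a dominating set of $o(N)$ agents, called monitors. On every horizon, there are asymptotic Nash equilibria in which the other agents use decentralized strategies and approach the trajectories of any prescribed Lipschitz feedback law (Theorems \ref{thm:super} and \ref{thm:folk}). For $\theta<1$ all strategies lie in the class used in \cite{CH}. For $\theta=1$ the monitors use memory.

\item Let $\theta>1$, let the networks converge to a graphon as in \cite{CH}, and let the horizon be short. Then every asymptotic Nash equilibrium, with or without memory, converges to the GMFG solution, uniformly over the agents (Theorem \ref{thm:converse}).

\item Consequently, under these assumptions, on short horizons and for strategies with memory, the converse holds if and only if \eqref{H4} is violated. The same is true for state feedback strategies when $\theta\ne1$ (Corollary \ref{cor:threshold}).
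\end{itemize}

An example shows that the additional equilibria can be better than the GMFG solution for every agent, by an arbitrarily large factor, even when the contraction constant of \cite{CH} is arbitrarily small.

The threshold has a simple source. An extra path-dependent cost $d$ changes the optimal cost of a single agent by a power mean of $e^{\gamma d}$ with exponent $(\theta-1)/\theta$. For $\theta\le1$, a huge punishment can raise this mean only moderately and yet almost never be carried out. A monitor can then afford the threat, although its weight in the mean field is at most $1/N$. For $\theta>1$, an agent with bounded cost cannot make any event of moderate probability negligible, so such threats are no longer free.

Several ingredients are borrowed. The power-mean formula is a form of the logarithmic transformation and of R\'enyi duality; see \cite{BWK,ACD}. Rare and severe punishments go back to Mirrlees \cite{Mi}. Imitating a potential by many small obstacles is the idea of homogenization in perforated domains \cite{CM}. Averaging orthogonal likelihood ratios over the agents is taken from Lacker \cite{La}.

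Section \ref{sec:problem} sets up the game, and Section \ref{sec:rep} derives a representation of the cost. Section \ref{sec:design} constructs penalties for a single agent, which Section \ref{sec:folk} turns into equilibria. Section \ref{sec:converse} proves the converse theorem. The example is in Section \ref{sec:example}, and Section \ref{sec:conclusion} lists what remains open.

\section{Problem formulation and preliminary}\label{sec:problem}

For functions on $[0,T]$, we write $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,T]$, and $|y|_*^2=\|y\|^2+y(T)^2$. Time integrals without limits are over $[0,T]$. We set $\cE(a\cdot w)=\exp(\int a\,\dd w-\frac12\|a\|^2)$ and $\E[Y;\Omega']=\E[Y1_{\Omega'}]$. Positive constants $c,C$ may change from line to line. They never depend on $N$ or on the agent.

\subsection{The $N$-player game}
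Agent $i\in\{1,\dots,N\}$ has the scalar state
\begin{equation}\label{state}
 \dd x_i=(Ax_i+Bu_i)\dd t+\sigma\,\dd w_i,\qquad x_i(0)=\xi_i,
\end{equation}
where the $w_i$ are independent Brownian motions. With $x_i^{(N)}=\frac1N\sum_jg^N_{ij}x_j$, its cost is
\begin{gather*}
 \cJ_i(u_i,u_{-i})=\E e^{\gamma\Lambda_i},\qquad \Lambda_i=R\|u_i\|^2+F(x_i,x_i^{(N)}),\\
 F(x,z)=Q\|x-\Gamma z\|^2+Q_f\big(x(T)-\Gamma_fz(T)\big)^2 .
\end{gather*}
The coefficients are constants with $B\sigma\ne0$, $R,\gamma>0$ and $Q,Q_f\ge0$. Replace $x_i$ by $x_i/\sigma$, $u_i$ by $Bu_i/\sigma$, and $(Q,Q_f)$ by $B^2R^{-1}(Q,Q_f)$. This reduces the model to
\[
 B=R=\sigma=1,\qquad \gamma=\theta/2,
\]
which we assume from now on. We also put $\lambda=(1-\theta)/2$.

We use three classes of strategies, $\cU_d\subset\cU_c\subset\cU_p$. As in \cite{CH}, $\cU_c$ consists of the feedbacks $\varphi(t,x_1,\dots,x_N)$ that are continuous in $t$ and Lipschitz in the states, uniformly in $t$. Those that depend only on $t$ and the agent's own state form $\cU_d$. The class $\cU_p$ of strategies with memory consists of the progressively measurable functionals of the $N$ paths that grow at most linearly in $\max_j\sup_{s\le t}|x_j(s)|$. Lipschitz and growth constants may depend on $N$.

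We work on the canonical space $C([0,T];\RR^N)$. By Girsanov's theorem and Bene\v s' criterion \cite[Sections 3.5 and 5.3]{KS}, each profile in $\cU_p$ determines a unique law for \eqref{state}, and all these laws are equivalent. Under each of them, every martingale is its initial value plus a stochastic integral with respect to $(w_1,\dots,w_N)$. For $\psi\in\cU_d$, we denote by $x_i^\psi$ the solution of \eqref{state} under the feedback $\psi$, driven by the same $(\xi_i,w_i)$.

\begin{definition}
Let $\cU$ be $\cU_c$ or $\cU_p$. A sequence of $N$-player profiles $u$ with components in $\cU$ is an \emph{asymptotic Nash equilibrium in $\cU$} if its costs are finite for all large $N$ and
\[
 \varepsilon_N:=\max_i\Big\{\cJ_i(u_i,u_{-i})-\inf_{u_i'\in\cU}\cJ_i(u_i',u_{-i})\Big\}\longrightarrow0 .
\]
\end{definition}

For $\cU=\cU_c$ this is the property established in \cite[Theorem 5.6]{CH}. Let $I_1,\dots,I_N$ be the uniform partition of $[0,1]$ and let $\alpha_i$ be the midpoint of $I_i$. We use the following assumptions. The first is in force throughout.

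\textbf{(A1)} The weights satisfy $g_{ij}^N\in[0,1]$. The $\xi_i$ are independent, are independent of the Brownian motions, and satisfy $|\xi_i|\le c_0$.

\textbf{(A2)} There are a continuous function $\alpha\mapsto m_\alpha$ and a graphon $g$ such that $\alpha\mapsto\int_0^1g(\alpha,\beta)h(\beta)\dd\beta$ is continuous for every bounded measurable $h$, and
\[
 \max_i\sup_{\alpha\in I_i}|\E\xi_i-m_\alpha|+\max_i\sum_j\Big|\frac{g_{ij}^N}N-\int_{I_j}g(\alpha_i,\beta)\dd\beta\Big|\longrightarrow0 .
\]

\textbf{(A3)} We have $Q_f\Gamma_f\ne0$. There are sets $\cM_N$ of agents with $|\cM_N|=o(N)$ such that every $i\notin\cM_N$ has some $s(i)\in\cM_N$ with $g^N_{i,s(i)}>0$.

\begin{remark}
Assumptions (A1)--(A2) are (H1), (H5) and (H7) of \cite{CH}. If all weights are positive, one can take $\cM_N=\{1\}$. This covers the sinusoidal and uniform attachment graphons of \cite{CH}, sampled at the points $\alpha_i$. For symmetric weights, sets $\cM_N$ exist whenever the minimum number of neighbors tends to infinity \cite[Theorem 1.2.2]{AS}.
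\end{remark}

\subsection{The GMFG solution}
For $z\in C[0,T]$, define
\[
 \mathcal H_zV=V_t+AxV_x+\tfrac12V_{xx}-\tfrac\lambda2V_x^2+Q(x-\Gamma z(t))^2 .
\]
As in \cite[Section 3]{CH}, the equation $\mathcal H_zV=0$ with $V(T,x)=Q_f(x-\Gamma_fz(T))^2$ has the solution $V^z=\Pi x^2+2Sx+r$, where
\begin{equation}\label{riccati}
\begin{aligned}
 &\dot\Pi+2A\Pi-(1-\theta)\Pi^2+Q=0,&&\Pi(T)=Q_f,\\
 &\dot S+(A-(1-\theta)\Pi)S-Q\Gamma z=0,&&S(T)=-Q_f\Gamma_fz(T),\\
 &\dot r-(1-\theta)S^2+Q\Gamma^2z^2+\Pi=0,&&r(T)=Q_f\Gamma_f^2z(T)^2 .
\end{aligned}
\end{equation}
We only consider horizons on which $\Pi$ exists. This is no restriction when $\theta\le1$. The best response to $z$ is $\bar u^z=-\frac12V^z_x=-\Pi x-S$. Let $\mathfrak m[m,z]$ be the mean path under $\bar u^z$ with initial mean $m$, so that $\dot{\mathfrak m}=(A-\Pi)\mathfrak m-S$. A \emph{GMFG solution} is a continuous function $(\alpha,t)\mapsto z_\alpha(t)$ with
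\begin{equation}\label{gmfg}
 z_\alpha=\int_0^1g(\alpha,\beta)\,\mathfrak m[m_\beta,z_\beta]\,\dd\beta .
\end{equation}

\begin{lemma}\label{lem:gmfg}
Assume (A2). Every GMFG solution satisfies
\begin{equation}\label{consistent}
 \max_i\Big\|\frac1N\sum_jg_{ij}^N\,\mathfrak m[\E\xi_j,z_{\alpha_j}]-z_{\alpha_i}\Big\|_\infty\longrightarrow0 .
\end{equation}
There are $T_1\in(0,1]$ and $C$, depending only on $\theta,A,Q,Q_f,\Gamma,\Gamma_f,c_0$, such that for $T\le T_1$ there is a unique GMFG solution, and $\Pi$, $z_\alpha$ and the corresponding $S,r$ are bounded by $C$.
\end{lemma}

\begin{proof}
The map $\mathfrak m$ is linear and bounded, so \eqref{consistent} follows from (A2) and the uniform continuity of $z$. For small $T$, the solution $\Pi$ exists and is bounded uniformly in $T$. Hence $\|S\|_\infty\le C\|z\|_\infty$ and $\|\mathfrak m[m,z]\|_\infty\le C|m|+CT\|z\|_\infty$. The right side of \eqref{gmfg} is continuous in $\alpha$ and uniformly Lipschitz in $t$. It therefore defines a contraction of $C([0,1]\times[0,T])$ when $CT\le\frac12$, and the bounds follow.
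\end{proof}

\section{A representation of the cost}\label{sec:rep}

Fix uniformly bounded functions $z_i\in C[0,T]$, and write $V_i=V^{z_i}$ and $\bar u_i=\bar u^{z_i}$. Let $\PP$ be the law of a profile $u$ in $\cU_p$. We compare it with two laws in which only agent $i$ changes strategy. Under $\PP_i^0$ it uses $0$. Under $\hP_i$ it uses $(1-\theta)\bar u_i$, so that
\begin{equation}\label{ref}
 \dd x_i=\big(Ax_i+(1-\theta)\bar u_i(t,x_i)\big)\dd t+\dd\hat w_i
\end{equation}
for a $\hP_i$-Brownian motion $\hat w_i$. Define
\begin{gather*}
 e_i=u_i-\bar u_i(t,x_i),\qquad X_i=\exp\Big(\int e_i\,\dd\hat w_i-\lambda\|e_i\|^2\Big),\\
 d_i=F(x_i,x_i^{(N)})-F(x_i,z_i),\qquad G_i=1+\|x_i\|_\infty .
\end{gather*}
Since \eqref{ref} is linear, there is $c_1>0$ with $\hE_ie^{c_1G_i^2}\le C$. We also have
\begin{equation}\label{Flip}
 |F(x_i,z_i+y+\Delta)-F(x_i,z_i+y)|\le C|\Delta|_*\big(G_i+|y|_*+|\Delta|_*\big).
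\end{equation}
Let $\cC_i[Y]=-\lambda^{-1}\log\hE_i[e^{-\lambda Y}\,|\,\xi_i]$ if $\lambda\ne0$, and $\cC_i[Y]=\hE_i[Y\,|\,\xi_i]$ if $\lambda=0$.

\begin{lemma}\label{lem:rep}
We have
\begin{gather}
 e^{\gamma(\|u_i\|^2+F(x_i,z_i))}\frac{\dd\PP}{\dd\hP_i}=e^{\gamma V_i(0,\xi_i)}X_i,\qquad
 \frac{\dd\PP_i^0}{\dd\hP_i}=e^{\lambda(F(x_i,z_i)-V_i(0,\xi_i))},\label{density}\\
 \cJ_i(u_i,u_{-i})=\hE_i\big[e^{\gamma V_i(0,\xi_i)}X_ie^{\gamma d_i}\big]\ \ge\ \E\, e^{\gamma V_i(0,\xi_i)+\gamma\cC_i[d_i]} .\label{rep}
\end{gather}
The last expression does not depend on $u_i$.
\end{lemma}

\begin{proof}
It\^o's formula for $V_i(t,x_i)$ gives
\[
 \|u_i\|^2+F(x_i,z_i)=V_i(0,\xi_i)+\|e_i\|^2-\theta\|\bar u_i\|^2-2\int\bar u_i\,\dd w_i .
\]
Moreover, $\dd\hat w_i=\dd w_i+(e_i+\theta\bar u_i)\dd t$ and $\dd\PP/\dd\hP_i=\cE((e_i+\theta\bar u_i)\cdot\hat w_i)$. Substitution yields the first identity in \eqref{density}, and hence the equality in \eqref{rep}.

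The variable $L=X_i^{1-\theta}=\cE((1-\theta)e_i\cdot\hat w_i)$ is the density, with respect to $\hP_i$, of the law in which agent $i$ uses $(1-\theta)u_i$. Taking $u_i=0$ in the first identity now gives the second. Also $\hE_i[L|\xi_i]=1$. The inequality in \eqref{rep} follows from the conditional H\"older inequality, applied to
\[
 L=(X_ie^{\gamma d_i})^{1-\theta}(e^{-\lambda d_i})^\theta\quad(\theta<1),\qquad
 e^{-\lambda d_i}=(X_ie^{\gamma d_i})^{1-1/\theta}L^{1/\theta}\quad(\theta>1).
\]
For $\theta=1$ it follows from Jensen's inequality, because $\hE_i[\log X_i|\xi_i]=0$. Finally, neither $\hP_i$ nor the path functional $d_i$ involves $u_i$.
\end{proof}

Call a family of random variables $\zeta_i=\zeta_i^N$ \emph{negligible} if $\max_i\hE_ie^{p|\zeta_i|}\to1$ for every $p>0$. Finite linear combinations of negligible families are negligible. If $\zeta_i^2$ is negligible, so is $\zeta_iG_i$, since $|\zeta_i|G_i\le\delta G_i^2+\zeta_i^2/\delta$ for every $\delta>0$. If $d_i$ is negligible, then $\max_i\E(\cC_i[d_i])^-\to0$. Thus \eqref{rep} gives the following implication, uniformly in $i$:
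\begin{equation}\label{negl}
\begin{gathered}
 \text{if $d_i$ and $\log X_i$ are negligible, then $\cJ_i(u_i,u_{-i})$ and}\\
 \inf_{u_i'\in\cU_p}\cJ_i(u_i',u_{-i})\ \text{ both equal }\ \E e^{\gamma V_i(0,\xi_i)}+o(1).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:lln}
Suppose that, under $\hP_i$, the continuous processes $\tilde x_1,\dots,\tilde x_N$ are independent and $\hE_ie^{c\tilde x_j(t)^2}\le C$. Let $\tilde\Delta_i=\frac1N\sum_jg_{ij}^N\tilde x_j-z_i$. If $\max_i\|\hE_i\tilde\Delta_i\|_\infty\to0$, then $|\tilde\Delta_i|_*^2$ is negligible.
\end{lemma}

\begin{proof}
The variable $Y=\tilde\Delta_i(t)-\hE_i\tilde\Delta_i(t)$ is an average of independent, centered, uniformly sub-Gaussian variables. So $\hE_ie^{sY}\le e^{Cs^2/N}$ for all real $s$. Integrating in $s$ against a Gaussian density gives $\hE_ie^{pY^2}\le(1-4pC/N)^{-1/2}$ for large $N$. Now apply Jensen's inequality for the measure $(\dd t+\delta_T)/(T+1)$.
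\end{proof}

\begin{remark}\label{rem:direct}
Assume (A2), let $z$ be a GMFG solution, and take $z_i=z_{\alpha_i}$. For the profile $(\bar u_i)$ we have $X_i=1$, and $d_i$ is negligible by \eqref{consistent}, \eqref{Flip} and Lemma \ref{lem:lln}. By \eqref{negl}, this profile is an asymptotic Nash equilibrium in $\cU_p$ and in $\cU_c$. So the conclusion of \cite[Theorem 5.6]{CH} holds in our setting on both sides of $\theta=1$.
\end{remark}

\section{The design of thin penalties}\label{sec:design}

In this section $\theta\le1$. We consider one agent facing a fixed $z$, and drop the index $i$. Let $\hP_{t,x}$ be the law of \eqref{ref} started from $(t,x)$, and let $\cC_{t,x}$ be the corresponding version of $\cC$. Put
\[
 \mathcal L=\partial_t+(Ax+(1-\theta)\bar u^z)\partial_x+\tfrac12\partial_{xx}.
\]

A \emph{penalty} is a nonnegative function $f\in C_c^\infty((0,T)\times\RR)$. Define
\[
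 Z_f=\int f(t,x(t))\dd t,\qquad v_f(t,x)=\cC_{t,x}\Big[\int_t^Tf(s,x(s))\dd s\Big],\qquad b_f=\bar u^z-\tfrac12\partial_xv_f .
\]
The solution of \eqref{ref} is affine in its initial point. Hence $v_f$ has bounded first and second space derivatives, and $b_f\in\cU_d$. The Feynman--Kac formula gives $\mathcal Lv_f-\frac\lambda2(\partial_xv_f)^2+f=0$. If the agent uses $b_f$, then $e=-\frac12\partial_xv_f$, and It\^o's formula yields
\begin{equation}\label{Zid}
 Z_f=v_f(0,\xi)-2\int e\,\dd\hat w+2\lambda\|e\|^2=v_f(0,\xi)-2\log X .
\end{equation}
By \eqref{density}, the law under $b_f$ therefore satisfies, for every path functional $Y\ge0$,
\begin{equation}\label{dom}
 \E\big[e^{\gamma\|b_f\|^2}Y\big]\le C\,\hE\big[e^{-Z_f/2}Y\big].
\end{equation}
Here $C$ depends only on bounds for $V^z(0,\cdot)$ and $v_f(0,\cdot)$ on $[-c_0,c_0]$.

\begin{definition}
A \emph{supersolution for $z$} is a function $W\in C^{1,2}([0,T]\times\RR)$ with $W_{xx}$ bounded, $\mathcal H_zW\le0$ and $W\ge V^z$.
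\end{definition}

The next lemma imitates any supersolution by penalties that the agent almost never incurs.

\begin{lemma}\label{lem:thin}
Let $\theta\le1$, let $W$ be a supersolution for $z$, and let $\psi=-\frac12W_x$. For every $\delta>0$ there are $\tau\in(0,\delta)$ and penalties $f_n$, vanishing for $t\ge T-\tau$, such that for all large $n$
\begin{equation}\label{approx}
 \sup_{|x|\le c_0}|(V^z+v_{f_n}-W)(0,x)|\le\delta,\qquad \E\|x^{b_{f_n}}-x^\psi\|_\infty\le\delta .
\end{equation}
If $\theta<1$, one can take $f_n=nf_1$. If $\theta=1$, one can arrange that $\hP(Z_{f_n}>0)\to0$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first use fines at finitely many times. The function $U=W-V^z\ge0$ satisfies $\mathcal LU-\frac\lambda2U_x^2\le0$. Let $\tau=T/(m+1)$ and $t_l=l\tau$. Set $U_m=0$ on $[t_m,T]\times\RR$, and
\[
 U_m(t,x)=\cC_{t,x}[U(t_l,x(t_l))],\qquad t_{l-1}\le t<t_l,\quad 1\le l\le m .
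\]
Along \eqref{ref}, $e^{-\lambda U}$ is a bounded submartingale if $\lambda>0$, and $U$ is a supermartingale if $\lambda=0$. Hence $0\le U_m\le U$. The functions $\phi_l=(U-U_m)(t_l,\cdot)$, $1\le l\le m$, are thus nonnegative and continuous, with at most quadratic growth. The Markov property and backward induction give
\[
 U_m(t,x)=\cC_{t,x}\Big[\sum_{l\le m,\ t_l>t}\phi_l(x(t_l))\Big].
\]
For $t_{l-1}\le t<t_l$, differentiation under the expectation gives
\[
 \partial_xU_m(t,x)=e^{\int_t^{t_l}(A-(1-\theta)\Pi)\dd s}\,
 \frac{\hE_{t,x}[(U_xe^{-\lambda U})(t_l,x(t_l))]}{\hE_{t,x}[e^{-\lambda U(t_l,x(t_l))}]} .
\]
Since $U_x$ is continuous and has linear growth, $(U_m,\partial_xU_m)\to(U,U_x)$ locally uniformly on $[0,T)\times\RR$ as $m\to\infty$.

\textbf{Step 2.} Fix $m$. We construct penalties whose value functions $v^j$ satisfy
\begin{equation}\label{locunif}
 (v^j,\partial_xv^j)\to(U_m,\partial_xU_m)\quad\text{locally uniformly on each }[t_{l-1},t_l)\times\RR .
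\end{equation}
Divide $[-j,j]$ into cells of length $1/j$.

Suppose first that $\lambda>0$. In the cell with left endpoint $y$, choose an open interval that occupies the fraction $1-e^{-\lambda\phi_l(y)}$ of the cell. Let $O_{l,j}$ be the union of these intervals. Then $1_{\RR\setminus O_{l,j}}\to e^{-\lambda\phi_l}$ weakly$^*$ in $L^\infty(\RR)$. Tensor products of such sequences also converge weakly$^*$, and $(x(t_l))_{t_l>t}$ has a joint density. Hence
\[
 \hP_{t,x}\big(x(t_l)\notin O_{l,j}\text{ for all }l\le m\text{ with }t_l>t\big)\longrightarrow e^{-\lambda U_m(t,x)} .
\]
Let $f^j$ be a penalty with $\{f^j>0\}=\bigcup_l(t_l-\rho_j,t_l)\times O_{l,j}$. As $n\to\infty$, the number $\exp(-\lambda v_{nf^j}(t,x))$ decreases to the probability that the path avoids this set after time $t$. As $\rho_j\downarrow0$, that probability tends to the left side of the last display, because paths are continuous and $\partial O_{l,j}$ is finite. We can therefore choose $\rho_j\to0$ and integers $n_j$ with the following property: for any $n_j'\ge n_j$, the functions $v^j=v_{n'_jf^j}$ converge to $U_m$ on a fixed countable dense set.

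If $t_{l-1}\le t<s<t_l-\rho_j$, then $e^{-\lambda v^j(t,x)}=\hE_{t,x}e^{-\lambda v^j(s,x(s))}$. The integrand lies in $(0,1]$ and the transition density is Gaussian. So $e^{-\lambda v^j}$ and its space derivative are locally bounded and equicontinuous on $[t_{l-1},t_l)\times\RR$. This proves \eqref{locunif}.

Suppose now that $\lambda=0$. Choose a smooth $\phi_{l,j}\ge0$ that has the same integral as $\phi_l$ over each cell, and whose support lies in $[-j,j]$ and has measure at most $1/j$. Let $\chi_j$ be a smooth probability density supported in $(0,\rho_j)$. Put
\[
 f^j(t,x)=\sum_{l\le m}\chi_j(t_l-t)\phi_{l,j}(x),\qquad v^j=v_{f^j}.
\]
Then $v^j$ and $\partial_xv^j$ are the integrals of the Gaussian transition density and its derivative against $f^j\,\dd t\,\dd x$. These measures converge vaguely to $\sum_l\delta_{t_l}\otimes\phi_l\,\dd x$, and their masses on unit space intervals grow at most quadratically, uniformly in $j$. This gives \eqref{locunif} whenever $\rho_j\to0$. Each $x(t_l)$ has a bounded density, so $\hP(Z_{f^j}>0)\to0$ if $\rho_j\to0$ fast enough.

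\textbf{Step 3.} The first inequality in \eqref{approx} holds once $m$, and then $j$, are large. For the corresponding penalty $f$, Gronwall's inequality gives
\[
 \|x^{b_f}-x^\psi\|_\infty\le C\int|b_f-\psi|(t,x^{b_f}(t))\dd t,\qquad b_f-\psi=\tfrac12(U_x-\partial_xv_f).
\]
By \eqref{dom}, the variable $\|x^{b_f}\|_\infty$ is bounded in $L^2(\PP)$ and the integrand is bounded in $L^2(\dd t\otimes\PP)$, uniformly over these penalties. By Steps 1 and 2, the integrand is arbitrarily small outside a set of arbitrarily small measure, once $m$ and then $j$ are large. This proves the second inequality.

For $\theta=1$, take $f_n=f^n$. For $\theta<1$, the integers $n_j'\ge n_j$ were arbitrary. So for some $j$, \eqref{approx} holds for $nf^j$ and all $n\ge n_j$. Take $f_n=nf^j$.
\end{proof}

\section{$\varepsilon$-Nash equilibria for $\theta\le1$}\label{sec:folk}

The GMFG system couples the equation $\mathcal H_zV=0$ with a consistency condition. We now show that the inequality $\mathcal H_zW\le0$ already suffices for an equilibrium.

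\begin{theorem}\label{thm:super}
Assume (A3), and let $\theta\le1$ and $T>0$. Let $W_i=W_i^N$ be $C^{1,2}$ functions such that $W_i(t,0)$, $\partial_xW_i(t,0)$ and $\partial_{xx}W_i$ are bounded uniformly in $i$ and $N$. Put
\[
 \psi_i=-\tfrac12\partial_xW_i,\qquad z_i=\frac1N\sum_jg^N_{ij}\,\E x_j^{\psi_j},
\]
and suppose that $W_i$ is a supersolution for $z_i$. Then there is an asymptotic Nash equilibrium in $\cU_p$ in which the agents outside $\cM_N$ use strategies in $\cU_d$, and
\begin{gather*}
 \max_{i\notin\cM_N}\Big\{\E\|x_i-x_i^{\psi_i}\|_\infty+\big|\cJ_i-\E e^{\gamma W_i(0,\xi_i)}\big|\Big\}\to0,\\
 \max_{i\in\cM_N}\big|\cJ_i-\E e^{\gamma V^{z_i}(0,\xi_i)}\big|\to0 .
\end{gather*}
If $\theta<1$, all strategies lie in $\cU_c$, so the sequence is also an asymptotic Nash equilibrium in $\cU_c$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We define the profile. For each $i\notin\cM_N$, apply Lemma \ref{lem:thin} with $\delta=1/N$ to obtain $\tau_i$ and penalties $f_{i,n}$. Agent $i$ uses $b_{f_{i,n}}$, where $n=n(i,N)$ is chosen below, always so large that \eqref{approx} holds. Write $v_i$ and $Z_i$ for the corresponding $v_f$ and $Z_f$. The constant in \eqref{dom} is then uniform. A monitor $s\in\cM_N$ uses
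\[
 u_s=\bar u_s(t,x_s)+\sum_{i:\,s(i)=s}k_i ,
\]
where the punishment $k_i$ is a bounded nonanticipative functional of $x_i$ alone. Let $\Phi(t,t')=\exp\int_{t'}^t(A-\Pi)$ and $\omega_i=g^N_{i,s(i)}/N>0$. The punishment $k_i$ shifts $x_i^{(N)}$ by
\[
 y_i(t)=\omega_i\int_0^t\Phi(t,t')k_i(t')\dd t' .
\]
For monitors we set $k_i=y_i=0$. We shall choose $k_i$ and $n$ so that, for $i\notin\cM_N$,
\begin{align}
 &\E e^{N^2\|k_i\|^2}\le1+N^{-2},\label{P1}\\
 &d_i\le Z_i+\zeta_i\quad\text{with $\zeta_i$ negligible},\label{P2}\\
 &\cC_i[d_i]\ge v_i(0,\xi_i)-\eta_i\quad\text{with $\eta_i\ge0$ and }\max_i\E\eta_i\to0 .\label{P3}
\end{align}

\textbf{Step 2.} We show that these properties imply the theorem. Fix any agent $i$ and work under $\hP_i$. For a monitor $j\ne i$, let $\tilde x_j=x_j^{\bar u_j}$ be its state without punishments. For all other $j$, let $\tilde x_j=x_j$. These processes are independent, and they are uniformly sub-Gaussian by \eqref{dom}. With $\tilde\Delta_i$ as in Lemma \ref{lem:lln},
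\[
 x_i^{(N)}=z_i+y_i+\Delta_i,\qquad |\Delta_i|_*\le|\tilde\Delta_i|_*+C\sum_{j\ne i}\|k_j\| .
\]
By \eqref{approx}, $\|\hE_i\tilde\Delta_i\|_\infty\le C(1+|\cM_N|)/N$. By independence and \eqref{P1},
\begin{equation}\label{allk}
 \hE_i\exp\Big(N\Big(\sum_{j\ne i}\|k_j\|\Big)^2\Big)\le(1+N^{-2})^N\longrightarrow1 .
\end{equation}
Hence \eqref{P1} alone implies that $|\Delta_i|_*^2$ and $|\Delta_i|_*G_i$ are negligible.

Let $i$ be a monitor. Then $d_i$ is negligible by \eqref{Flip}. The process $e_i=\sum_{s(j)=i}k_j$ is independent of $\hat w_i$, so $\int e_i\,\dd\hat w_i$ is conditionally Gaussian with variance $\|e_i\|^2$. By \eqref{allk}, $\log X_i$ is negligible, and \eqref{negl} applies.

Let $i\notin\cM_N$. Since $\lambda+\gamma=\frac12$, formulas \eqref{rep} and \eqref{Zid} give
\[
 \cJ_i=\hE_i\Big[e^{\gamma(V_i+v_i)(0,\xi_i)}\;e^{\lambda(v_i(0,\xi_i)-Z_i)}\;e^{\gamma(d_i-Z_i)}\Big].
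\]
The first two factors are bounded, and the second has conditional mean $1$ given $\xi_i$. So \eqref{P2} yields $\cJ_i\le\E e^{\gamma(V_i+v_i)(0,\xi_i)}+o(1)$. By \eqref{rep} and \eqref{P3}, every deviation in $\cU_p$ costs at least $\E e^{\gamma(V_i+v_i)(0,\xi_i)}-C\E\eta_i$. Together with \eqref{approx}, this proves the theorem.

\textbf{Step 3.} Let $\theta<1$. Take
\[
 k_i(t)=Kf_{i,1}(t,x_i(t)),\qquad H_i=\int f_{i,1}(t,x_i(t))\dd t,
\]
with $K=K(i,N)$. The monitors' strategies then lie in $\cU_c$, and $Z_i=nH_i$. We choose $K$ first and $n$ afterwards.

Put $Y_i=x_i(T)-\Gamma_f(z_i+\Delta_i)(T)$. Whenever \eqref{approx} and \eqref{P1} hold for the other agents, $\E_i^0|Y_i|\le C$, whatever the parameters are. Also $y_i(T)\ge c\,\omega_iKH_i$. Use the second identity in \eqref{density}, and split according to whether $|Y_i|>\sqrt K$. This gives
\begin{align*}
 \hE_i[e^{-\lambda d_i};H_i>0]&\le C\,\E_i^0\big[e^{-\lambda Q_f(Y_i-\Gamma_fy_i(T))^2};H_i>0\big]\\
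 &\le C\Big\{K^{-1/2}+\PP_i^0\big(0<c|\Gamma_f|\omega_iH_i<2K^{-1/2}\big)+e^{-\lambda Q_fK}\Big\}.
\end{align*}
The law of $H_i$ under $\PP_i^0$ depends on none of the parameters $K,n$. Since $Q_f\Gamma_f\ne0$, we can fix $K$ so that the right side is at most $1/N$.

Now $k_i$ is bounded uniformly in $n$ and vanishes on $\{H_i=0\}$. By \eqref{dom},
\[
 \PP(H_i>0)\le C\,\hE_i[e^{-nH_i/2};H_i>0]\longrightarrow0\qquad(n\to\infty).
\]
So \eqref{P1} holds for large $n$. By \eqref{Flip} and Step 2,
\[
 d_i\le CN|y_i|_*^2+G_i^2/N+C|\Delta_i|_*(G_i+|\Delta_i|_*),
\]
and the last two terms are negligible. Since $|y_i|_*^2\le CK^2(\sup f_{i,1})Z_i/n$, we obtain \eqref{P2} for large $n$.

On $\{H_i=0\}$ we have $y_i=0$, so $d_i1_{\{H_i=0\}}$ is negligible. Moreover, $\hP_i(H_i=0\,|\,\xi_i)\le e^{-\lambda v_i(0,\xi_i)}$. By the choice of $K$,
\[
 \hE_i[e^{-\lambda d_i}\,|\,\xi_i]\le e^{-\lambda v_i(0,\xi_i)}+\eta_i',\qquad \eta_i'\ge0,\quad\max_i\E\eta_i'\to0 .
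\]
As $v_i(0,\xi_i)\le C$, this gives \eqref{P3}.

\textbf{Step 4.} Let $\theta=1$, and write $\tau=\tau_i$. Now the size of the punishment must be calibrated. We cap it by a small multiple of the control effort that the prescribed feedback spends along the observed path. Fix $a\in(0,1)$, and set
\[
 p_i=\min\{Z_i,\ \kappa\|e_i\|^2\},\qquad e_i(t)=-\tfrac12\partial_xv_i(t,x_i(t)),
\]
with $\kappa=\kappa(i,N)\in(0,1)$. This is a bounded functional of the path of $x_i$ up to time $T-\tau$. Let $k_i$ vanish on $[0,T-\tau]$ and be constant on $(T-\tau,T]$, with the constant determined by
\[
 \Gamma_fy_i(T)=\pm a\sqrt{p_i/Q_f}.
\]
We take the plus sign if and only if $x_i(T-\tau)\ge\Gamma_fz_i(T)$. Then $\|y_i\|_\infty\le C\sqrt{p_i}$ and $\|k_i\|^2\le C\kappa\|e_i\|^2/(\tau\omega_i^2)$. By \eqref{dom}, $\E e^{c\|e_i\|^2}\le C$ uniformly in large $n$. By Jensen's inequality, we can therefore fix $\kappa$ so that \eqref{P1} holds for all large $n$.

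The cap hardly changes the mean of the fine under $\hP_i$. Indeed, \eqref{Zid} gives
\[
 Z_i-\kappa\|e_i\|^2=v_i(0,\xi_i)+\frac2\kappa\log\cE(-\kappa e_i\cdot\hat w_i).
\]
So $Z_i-p_i=(Z_i-\kappa\|e_i\|^2)^+$ has an exponential moment bounded uniformly in $n$. It vanishes unless $Z_i>0$. By Lemma \ref{lem:thin}, we can fix $n$ such that
\begin{equation}\label{cap}
 \hE_i(Z_i-p_i)+\hP_i(Z_i>0)\le1/N .
\end{equation}

The shift $y_i$ changes the terminal term of $F(x_i,z_i)$ by
\[
 a^2p_i-2Q_f\Gamma_fy_i(T)\big(x_i(T)-\Gamma_fz_i(T)\big),
\]
and it changes the running term by at most $C\tau(p_i+\sqrt{p_i}\,G_i)$. Using the choice of sign and \eqref{Flip}, we find a negligible $\zeta_i\ge0$ such that
\begin{align*}
 d_i&\le(a^2+C\tau)p_i+C\sqrt{p_i}\,\big(|x_i(T)-x_i(T-\tau)|+\tau G_i+|\Delta_i|_*\big)+\zeta_i,\\
 d_i&\ge(a^2-C\tau)p_i-C\sqrt{p_i}\,(G_i+|\Delta_i|_*)-\zeta_i .
\end{align*}
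Since $\tau\le1/N$, the square of the long bracket in the first line is negligible. As $a<1$ and $p_i\le Z_i$, Young's inequality gives \eqref{P2}. For the second line, recall that $\hE_i[Z_i|\xi_i]=v_i(0,\xi_i)\le C$. Hence, by \eqref{cap},
\[
 \hE_i\big[\sqrt{p_i}(G_i+|\Delta_i|_*)\big]\le C\big(\hE_i[G_i^2;Z_i>0]+\hE_i|\Delta_i|_*^2\big)^{1/2}\longrightarrow0 .
\]
Using \eqref{cap} again, we obtain \eqref{P3} with $\limsup_N\max_i\E\eta_i\le C(1-a)$ in place of $0$. So for each fixed $a$, Step 2 gives the conclusions up to an error $C(1-a)+o(1)$. Letting $a=a_N\uparrow1$ slowly enough completes the proof.
\end{proof}

Supersolutions are plentiful, because one may add a rapidly decreasing function of time without changing the feedback. This gives a folk theorem.

\begin{theorem}\label{thm:folk}
Assume (A3), and let $\theta\le1$ and $T>0$. Let $\psi(\alpha,t,x)$ be any continuous function on $[0,1]\times[0,T]\times\RR$ that is uniformly Lipschitz in $x$, and put $\psi_i=\psi(\alpha_i,\cdot,\cdot)$. For every $\eta\ge0$ there is an asymptotic Nash equilibrium in $\cU_p$, decentralized outside $\cM_N$, with
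\[
 \limsup_{N\to\infty}\max_{i\notin\cM_N}\E\|x_i-x_i^{\psi_i}\|_\infty\le\eta .
\]
If $\eta>0$, then $\limsup_N\max_i\cJ_i<\infty$. If $\theta<1$, all strategies lie in $\cU_c$.
\end{theorem}

\begin{proof}
Let $P$ solve $\dot P+2AP+Q+1=0$ with $P(T)=Q_f+1$. Comparison with \eqref{riccati} gives $P>\Pi$ on $[0,T]$. For $L\ge1$, choose a smooth $\tilde\psi$ with
\[
 |\tilde\psi-\psi|\le1/L\ \text{ for }|x|\le L,\qquad \tilde\psi=-P(t)x\ \text{ for }|x|\ge2L,
\]
and with $|\tilde\psi|\le C(1+|x|)$ for a constant independent of $L$. Gronwall's inequality gives $\E\|x_i^{\tilde\psi_i}-x_i^{\psi_i}\|_\infty\le C/L$. Define
\[
 W_i(t,x)=-2\int_0^x\tilde\psi_i(t,y)\dd y+M(1+T-t).
\]
The associated $z_i$ are uniformly bounded and do not depend on $M$. For $|x|\ge2L$, $W_i$ is $P(t)x^2$ plus a function of $t$ and of the sign of $x$. Hence, with $C_L$ independent of $M$, $i$ and $N$,
\[
 \mathcal H_{z_i}W_i\le-x^2+C_L(1+|x|)-M,\qquad W_i-V^{z_i}\ge cx^2-C_L(1+|x|)+M .
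\]
For large $M$, Theorem \ref{thm:super} applies, which settles the case $\eta>0$. The case $\eta=0$ follows by a diagonal argument.
\end{proof}

\section{The converse theorem for $\theta>1$}\label{sec:converse}

In this section (A2) holds, $\theta>1$, $\mu=-\lambda>0$ and $T\le T_1$. We take $z_i=z_{\alpha_i}$ from Lemma \ref{lem:gmfg}. The constants $c,C$ now depend only on $\theta,A,Q,Q_f,\Gamma,\Gamma_f,c_0$, and in particular not on $T$.

Fix an asymptotic Nash equilibrium in $\cU_c$ or $\cU_p$, with law $\PP$ and costs $\cJ_i\ge1$. Define the probability measures
\[
 \dd\QQ_i=\cJ_i^{-1}e^{\gamma\Lambda_i}\dd\PP .
\]
The difficulty is that $\QQ_i$ may be concentrated on events which $\PP$, and the other agents, regard as negligible. We exclude this by means of an approximate first-order condition.

\begin{lemma}\label{lem:foc}
There are a $\QQ_i$-Brownian motion $w_i^*$ and a process $\varrho_i$ such that
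\[
 \dd w_i=(\varrho_i-\theta u_i)\dd t+\dd w_i^*,
\]
and $\max_i\QQ_i(\|\varrho_i\|>\delta)\to0$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Since $\QQ_i$ is equivalent to $\PP$, Girsanov's theorem gives the decomposition, with $\|\varrho_i\|<\infty$ almost surely. Let $\varphi$ be bounded and such that $u_i+\varphi$ is an admissible deviation. Then
\begin{equation}\label{perturb}
 1-\varepsilon_N\le\frac{\cJ_i(u_i+\varphi,u_{-i})}{\cJ_i}
 =\E^{\QQ_i}\exp\Big(\int\varphi\,\dd w_i^*+\langle\varphi,\varrho_i\rangle+(\gamma-\tfrac12)\|\varphi\|^2\Big).
\end{equation}
Suppose that the inequality between the outer terms holds for $\varphi=-\chi\varrho_i/(1+\gamma)$, where $0\le\chi\le1$ and $\chi\varrho_i$ is bounded. The exponent is then at most $\int\varphi\,\dd w_i^*-\frac32\|\varphi\|^2$. The Cauchy--Schwarz inequality gives $1-\varepsilon_N\le(\E^{\QQ_i}e^{-\|\varphi\|^2})^{1/2}$, and letting $\chi\uparrow1$ proves the lemma. In the class $\cU_p$ we may take $\chi=1_{\{|\varrho_i|\le n\}}$.

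For the class $\cU_c$, we show that $\varrho_i$ is a continuous function of $(t,x)\in(0,T)\times\RR^N$. Let $Y(t,x)\in[1,\infty]$ be the expected exponentiated cost of agent $i$ over $[t,T]$, started from $x$. Let $Y_n\uparrow Y$ be obtained by truncating the running and terminal costs at level $n$. Each $Y_n$ is a positive $W^{1,2}_{p,\mathrm{loc}}$ solution of its Feynman--Kac equation. That equation has principal part $\partial_t+\frac12\sum_j\partial^2_{x_j}$, and its other coefficients are locally bounded uniformly in $n$.

Since $\E Y(t,x(t))\le\cJ_i<\infty$, the function $Y(t,\cdot)$ is finite somewhere for each $t$. Harnack's inequality and the interior $L^p$ estimates \cite[Chapter VII]{Li} therefore give $Y\in W^{1,2}_{p,\mathrm{loc}}((0,T)\times\RR^N)$ for all $p<\infty$. In particular, $\nabla Y$ is continuous. The It\^o--Krylov formula \cite[Section 2.10]{Kr}, applied to the density process of $\QQ_i$, yields $\varrho_i=\theta u_i+\partial_{x_i}\log Y$.

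Now take $\chi\in C_c((0,T)\times\RR^N)$. Then $\varphi$ is a uniform limit of smooth functions supported in a fixed compact set, on which $\varrho_i$ is bounded. These functions give deviations in $\cU_c$, and \eqref{perturb} passes to the limit.
\end{proof}

Since $\dd\hat w_i=\dd w_i+(e_i+\theta\bar u_i)\dd t$, Lemma \ref{lem:foc} gives
\begin{equation}\label{underQ}
\begin{gathered}
 \dd\hat w_i=\dd w_i^*+(\varrho_i-2\mu e_i)\dd t,\\
 \log X_i=\int e_i\,\dd w_i^*+\langle e_i,\varrho_i\rangle-\mu\|e_i\|^2 .
\end{gathered}
\end{equation}
The sign of the last term is what distinguishes the case $\theta>1$.

\begin{lemma}\label{lem:tight}
There is $T_2\in(0,T_1]$, depending only on the same data as $T_1$, such that the following holds for $T\le T_2$. We have $\limsup_N\max_i\cJ_i<\infty$. Moreover, for every $\eta>0$ there is $\delta>0$ such that, for all large $N$, all $i$ and all events $\Omega'$,
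\begin{equation}\label{contig}
 \PP(\Omega')\le\delta\quad\Longrightarrow\quad\QQ_i(\Omega')+\hP_i(\Omega')\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
Write $Y_i\preceq Y_i'$ if $\lim_{M\to\infty}\limsup_N\max_i\QQ_i(Y_i-Y_i'>M)=0$. We use two facts. First, the exponential martingale inequality gives $\int e_i\,\dd w_i^*\preceq\frac\mu4\|e_i\|^2$. Second, Markov's inequality gives $\log(\dd\nu_i/\dd\QQ_i)\preceq0$ for any measures $\nu_i\ll\QQ_i$ of bounded mass.

Let $F_i=F(x_i,x_i^{(N)})\ge d_i$ and $\cJ_*=\max_j\cJ_j$. By \eqref{underQ} and Lemma \ref{lem:foc}, $\log X_i\preceq-\frac\mu2\|e_i\|^2$. Taking $\nu_i=\hP_i$ and using \eqref{density}, we obtain
\begin{equation}\label{t1}
 \log\cJ_i+\tfrac\mu2\|e_i\|^2\preceq\gamma F_i .
\end{equation}
Equations \eqref{ref} and \eqref{underQ} give
\begin{equation}\label{t2}
 \|x_i\|_\infty^2\preceq CT\|e_i\|^2,\qquad\text{and hence}\qquad \Lambda_i\preceq C\|e_i\|^2+F_i .
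\end{equation}
To control the other agents, put
\[
 \Sigma=\frac1N\sum_j\Big(\frac\gamma2\|u_j\|^2+\frac{\|w_j\|_\infty^2}{8T}\Big).
\]
The state equation gives $\|x_i^{(N)}\|_\infty^2\le C(1+T\Sigma)$. The Jensen and Cauchy--Schwarz inequalities give $\E e^\Sigma\le C\cJ_*$. Taking $\dd\nu_i=\cJ_*^{-1}e^\Sigma\dd\PP$, we get $\Sigma\preceq\log\cJ_*+\gamma\Lambda_i$. With \eqref{t2}, this yields
\begin{equation}\label{t3}
 F_i\preceq CT\big(\|e_i\|^2+F_i+\log\cJ_*\big).
\end{equation}

Let $K_i=\log\cJ_i+\|e_i\|^2+F_i$. By \eqref{t1} and \eqref{t3}, $K_i\preceq CT(K_i+\log\cJ_*)$. If $CT\le\frac13$, then $K_i\preceq\frac12\log\cJ_*$. Applied to an agent with the largest cost, this shows that the deterministic sequence $\log\cJ_*$ is bounded for large $N$. Hence $K_i\preceq0$, and so $\Lambda_i\preceq0$. The claim for $\QQ_i$ now follows from
\[
 \QQ_i(\Omega')\le\QQ_i(\Lambda_i>M)+e^{\gamma M}\PP(\Omega').
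\]

For $\hP_i$, let $w_i^0$ be the Brownian motion of agent $i$ under $\PP_i^0$. Girsanov's theorem and Jensen's inequality give
\[
 \cJ_i\ge\E e^{\gamma\|u_i\|^2}=\E_i^0\exp\Big(\int u_i\,\dd w_i^0+\mu\|u_i\|^2\Big)\ge\exp\big(\mu\,\E_i^0\|u_i\|^2\big).
\]
So the relative entropy $H(\PP_i^0|\PP)=\frac12\E_i^0\|u_i\|^2$ is bounded. So is $H(\hP_i|\PP_i^0)=\frac12\hE_i\|(1-\theta)\bar u_i\|^2$. It remains to apply twice the entropy inequality $\nu(\Omega')\log(1/\nu'(\Omega'))\le H(\nu|\nu')+\log2$.
\end{proof}

The next estimate is quadratic in the cost perturbation $d_i$. This is what will allow it to be closed.

\begin{lemma}\label{lem:quad}
Let $T\le T_2$. For every $\eta>0$ there is $\delta>0$ such that, for all large $N$, all $i$ and all events $\Omega'$ with $\PP(\Omega')\ge1-\delta$,
\[
 \E\big[e^{\gamma\Lambda_i}\big(1-e^{-\mu\|e_i\|^2/2}\big)\big]\le C\,\hE_i\big[d_i^2e^{\gamma|d_i|};\Omega'\big]+\eta .
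\]
\end{lemma}

\begin{proof}
Call a quantity small if it can be made arbitrarily small, uniformly in $i$ and $\Omega'$, by taking $\delta$ small and then $N$ large. Put $Y_0=e^{\gamma V_i(0,\xi_i)}\le C$.

By \eqref{underQ}, $X_i\le L^{1/\mu}e^{\|\varrho_i\|^2/(2\mu)}$, where $L=\cE(\mu e_i\cdot w_i^*)$ has $\QQ_i$-mean at most $1$. For any event $\Omega''$, H\"older's inequality gives $\E^{\QQ_i}[L^{-1/\mu};\Omega'']\ge\QQ_i(\Omega'')^{1+1/\mu}$. Apply this to $\Omega''=\Omega'\cap\{\|\varrho_i\|\le\delta\}$. By Lemmas \ref{lem:foc} and \ref{lem:tight}, $\E^{\QQ_i}[X_i^{-1};\Omega']$ is at least $1$ minus a small quantity. By \eqref{density}, the quantity
\begin{equation}\label{key}
 \hE_i\big[Y_0(X_i-1)e^{\gamma d_i};\Omega'\big]=\cJ_i\,\E^{\QQ_i}\big[1-X_i^{-1};\Omega'\big]
\end{equation}
is therefore bounded above by a small one.

We now bound the integrand on the left from below. Let $L'=\cE(-\mu e_i\cdot\hat w_i)$, so that $X_ie^{-\mu\|e_i\|^2/2}=(L')^{-1/\mu}$. For real $d$,
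\[
 \min_{s>0}\Big\{(s^{-1/\mu}-1)e^{\gamma d}+\frac{s-1}\mu\Big\}
 =\frac{1+\mu}\mu e^{\frac{\mu\gamma d}{1+\mu}}-e^{\gamma d}-\frac1\mu\ge-Cd^2e^{\gamma|d|},
\]
because the middle expression and its derivative vanish at $d=0$. Consequently,
\[
 (X_i-1)e^{\gamma d_i}\ge X_ie^{\gamma d_i}\big(1-e^{-\mu\|e_i\|^2/2}\big)-\frac{L'-1}\mu-Cd_i^2e^{\gamma|d_i|}.
\]
Insert this into \eqref{key}. Since $\hE_i[Y_0L']\le\hE_iY_0$, we have $\hE_i[Y_0(L'-1);\Omega']\le C(1-\hP_i(\Omega'))$, which is small. By \eqref{density}, the first term on the right contributes $\E[e^{\gamma\Lambda_i}(1-e^{-\mu\|e_i\|^2/2});\Omega']$. Removing the restriction to $\Omega'$ adds at most $\cJ_i(1-\QQ_i(\Omega'))$, which is also small.
\end{proof}

We can now prove the converse theorem. Let $\bar x_i=x_i^{\bar u_i}$ be the state of agent $i$ under the GMFG strategy.

\begin{theorem}\label{thm:converse}
Assume (A2) and $\theta>1$. There is $T_0>0$, depending only on $\theta,A,Q,Q_f,\Gamma,\Gamma_f,c_0$, such that for $T\le T_0$ every asymptotic Nash equilibrium in $\cU_c$ or in $\cU_p$ satisfies
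\[
 \max_{1\le i\le N}\Big\{\E\|x_i-\bar x_i\|_\infty^2+\E\|u_i-\bar u_i(\cdot,\bar x_i)\|^2+\big|\cJ_i-\E e^{\gamma V_i(0,\xi_i)}\big|\Big\}\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Let $T\le T_2$. Put $\bar e=\frac1N\sum_j\|e_j\|$ and $\Delta_i=x_i^{(N)}-z_i$. The state equation gives
\begin{equation}\label{stab}
\begin{gathered}
 \|x_j-\bar x_j\|_\infty\le C\sqrt T\|e_j\|,\qquad \|\Delta_i\|_\infty\le C\sqrt T\,\bar e+\bar\Delta_i,\\
 \|e_j\|^2\le C\big(1+\|u_j\|^2+\|w_j\|_\infty^2\big),
\end{gathered}
\end{equation}
where $\bar\Delta_i=\|\frac1N\sum_jg_{ij}^N\bar x_j-z_i\|_\infty$. By \eqref{consistent} and Doob's inequality, $\max_i\E\bar\Delta_i\to0$. Choose $\delta_N\to0$ with $\max_i\PP(\bar\Delta_i>\delta_N)\to0$. By \eqref{stab} and Lemma \ref{lem:tight}, $\max_j\E e^{c\|e_j\|^2}$ is bounded for large $N$. Finally, \eqref{Flip} and Young's inequality give
\begin{equation}\label{dbound}
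 d_i^2e^{\gamma|d_i|}\le C\|\Delta_i\|_\infty^2e^{C\|\Delta_i\|_\infty^2}e^{c_1G_i^2}.
\end{equation}

\textbf{Step 1.} We average the right side of Lemma \ref{lem:quad} over $i$, following the idea of \cite{La}. Consider the nonnegative $\PP$-martingales
\[
 M_i(t)=\frac{\dd\hP_i}{\dd\PP}\Big|_{\mathcal F_t}\,\hE_i\big[e^{c_1G_i^2}\,\big|\,\mathcal F_t\big],\qquad M_i(0)\le C .
\]
The first factor is a stochastic exponential in $w_i$. The second is a stochastic integral in $\hat w_i$, because $x_i$ is a functional of $(\xi_i,\hat w_i)$. So $M_i-M_i(0)$ is a stochastic integral in $w_i$ alone, and the $M_i$ are mutually orthogonal. Let $L$ be large, and stop each $M_i$ when it reaches $L$. The average of the stopped increments has $L^2$ norm at most $L/\sqrt N$. Hence, for every bounded random variable $h\ge0$,
\begin{equation}\label{orth}
 \frac1N\sum_i\hE_i\big[h\,e^{c_1G_i^2};\|M_i\|_\infty<L\big]\le C\,\E h+\frac{L\sup h}{\sqrt N}.
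\end{equation}

Fix $\eta>0$, and take $\delta\le\eta$ from Lemma \ref{lem:quad}. For a sufficiently large fixed $L$ and all large $N$, each event
\[
 \Omega_i=\{\bar e\le L,\ \|M_i\|_\infty<L,\ \bar\Delta_i\le\delta_N\}
\]
has $\PP$-probability at least $1-\delta$. Apply Lemma \ref{lem:quad} on $\Omega_i$. Then use \eqref{stab}, \eqref{dbound}, and \eqref{orth} with $h=\bar e^2e^{CT\bar e^2}1_{\{\bar e\le L\}}$. The result is
\begin{equation}\label{upper}
 \frac1N\sum_i\E\big[e^{\gamma\Lambda_i}\big(1-e^{-\mu\|e_i\|^2/2}\big)\big]\le CT\,\E\big[\bar e^2e^{CT\bar e^2};\bar e\le L\big]+\eta+o(1).
\end{equation}

\textbf{Step 2.} We bound the left side of \eqref{upper} from below. By \eqref{stab}, there is $c_2>0$ with $2c_2\|e_i\|^2\le1+\gamma\Lambda_i+\frac14\|w_i\|_\infty^2$. With the convex function $\Theta(s)=se^{c_2s^2/2}$, $s\ge0$, we get
\[
 e^{\gamma\Lambda_i}\big(1-e^{-\mu\|e_i\|^2/2}\big)\ge c\,\Theta(\|e_i\|)^2e^{-\|w_i\|_\infty^2/4}.
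\]
The Jensen and Cauchy--Schwarz inequalities give
\[
 \Theta(\bar e)^2\le\Big(\frac1N\sum_i\Theta(\|e_i\|)^2e^{-\|w_i\|_\infty^2/4}\Big)\Big(\frac1N\sum_ie^{\|w_i\|_\infty^2/4}\Big).
\]
Since $T\le1$, the law of large numbers shows that the last factor is at most $C$ with probability tending to $1$. So the left side of \eqref{upper} is at least
\[
 c\,\E\big[\bar e^2e^{c_2\bar e^2};\bar e\le L\big]-o(1).
\]
Choose $T_0\le T_2$ with $CT_0\le\min\{c/2,c_2\}$. For $T\le T_0$ we obtain $\E[\bar e^2;\bar e\le L]\le C\eta+o(1)$, while $\PP(\bar e>L)\le\eta$. Since $\eta$ is arbitrary, $\bar e\to0$ in probability.

\textbf{Step 3.} We return to the individual agents. By \eqref{stab}, there are $\delta_N'\to0$ with $\max_i\PP(\|\Delta_i\|_\infty>\delta_N')\to0$. Apply Lemma \ref{lem:quad} on $\{\|\Delta_i\|_\infty\le\delta_N'\}$ and use \eqref{dbound}. This shows that $\|e_i\|\to0$ in probability, uniformly in $i$. The exponential moment bound improves this to $\max_i\E\|e_i\|^2\to0$. By \eqref{stab}, the states and controls converge as claimed.

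It follows that $\log X_i+\gamma d_i\to0$ in $\PP$-probability, uniformly in $i$. For fixed $\eta>0$, let $\Omega_i'=\{|\log X_i+\gamma d_i|\le\eta\}$. By \eqref{contig}, $\QQ_i(\Omega_i')\to1$ and $\hP_i(\Omega_i')\to1$ uniformly. By \eqref{density}, the ratio of $\cJ_i\QQ_i(\Omega_i')$ to $\hE_i[e^{\gamma V_i(0,\xi_i)};\Omega_i']$ lies in $[e^{-\eta},e^\eta]$. Hence the costs converge.
\end{proof}

\begin{corollary}\label{cor:threshold}
Assume (A1)--(A3). For each $\theta>0$ there is $T_0>0$ such that, for $T\le T_0$, the GMFG solution exists, is unique, and yields an asymptotic Nash equilibrium, and the following are equivalent:
\begin{itemize}
\item[(i)] every asymptotic Nash equilibrium in $\cU_p$ satisfies $\frac1N\sum_i\E\|x_i-\bar x_i\|_\infty\to0$;
\item[(ii)] $\theta>1$, that is, \eqref{H4} is violated.
\end{itemize}
The equivalence persists if (i) is restricted to equilibria with uniformly bounded costs. For $\theta\ne1$, both statements also hold with $\cU_c$ in place of $\cU_p$.
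\end{corollary}

\begin{proof}
Use Lemma \ref{lem:gmfg}, Remark \ref{rem:direct} and Theorem \ref{thm:converse}. For $\theta\le1$, apply Theorem \ref{thm:folk} with $\psi(\alpha,\cdot,\cdot)=\bar u^{z_\alpha}+1$ and a small $\eta>0$.
\end{proof}

\section{Example}\label{sec:example}

The agents of Section \ref{sec:folk} waste effort on avoiding penalties. Nevertheless, all of them may be much better off than under the GMFG strategies.

Let $\theta\le1$, $T=1$, $A=Q=0$, $g_{ij}^N=1$, $\xi_i=1$ and $\cM_N=\{1\}$. For a large number $L$, take
\[
 \Gamma_f=-L,\qquad Q_f=q=L^{-3/2}.
\]
Then $q/(1+q)\le\Pi\le q$, and $V^z(t,x)=\Pi(t)(x+Lz(1))^2+\int_t^1\Pi$. The contraction constant of \cite[Theorem 4.1]{CH} is at most $e^{2q}qL$, which tends to $0$ as $L\to\infty$.

With $b=\exp(-\int_0^1\Pi)\in[1-q,1]$, equation \eqref{gmfg} gives $(1+L)z(1)=b(1+Lz(1))$. Thus $z(1)=b/(1+L(1-b))\to1$ as $L\to\infty$. The limiting cost of the GMFG strategies is therefore
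\[
 e^{\gamma V^z(0,1)}=\exp\big((1+o(1))\,\gamma\sqrt L\big),\qquad L\to\infty .
\]

Now take $W(t,x)=\big((x+1)^2+2-t\big)\log2$. Under $\psi=-(x+1)\log2$, the mean state is $\tilde z(t)=2^{1-t}-1$, so $\tilde z(1)=0$. We have $\mathcal H_{\tilde z}W=-\frac\lambda2W_x^2\le0$. If $3q\le\log2$, then also $V^{\tilde z}\le q(x^2+1)\le W$. Theorem \ref{thm:super} gives an asymptotic Nash equilibrium with $N-1$ decentralized agents and
\[
 \limsup_{N\to\infty}\max_i\cJ_i\le e^{\gamma W(0,1)}=8^\theta\le8 .
\]
The bound includes the monitor and does not depend on $L$.

\section{Conclusion}\label{sec:conclusion}

For scalar games coupled through the costs and satisfying (A3), the $\varepsilon$-Nash theorem of \cite{CH} cannot be improved to a characterization when \eqref{H4} holds strictly. If monitors have memory, the same is true at equality. As soon as \eqref{H4} is violated, the characterization holds on short horizons.

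Several cases are not settled here. We do not know whether memory is needed at $\theta=1$. The horizon $T_0$ is not optimized, and we have not treated vector states or coupling in the dynamics. The equilibria of Section \ref{sec:folk} are approximate, and their feedback gains are not bounded uniformly in $N$. Both features are allowed in \cite{CH}, but the construction says nothing about exact equilibria or uniformly bounded gains.

\begin{thebibliography}{99}

\bibitem{AS} N. Alon and J. H. Spencer, \emph{The probabilistic method}, 4th ed., Wiley, 2016.

\bibitem{ACD} R. Atar, K. Chowdhary, and P. Dupuis, \emph{Robust bounds on risk-sensitive functionals via R\'enyi divergence}, SIAM/ASA J. Uncertain. Quantif. \textbf{3} (2015).

\bibitem{BWK} B. van den Broek, W. Wiegerinck, and H. J. Kappen, \emph{Risk sensitive path integral control}, Proc. 26th Conference on Uncertainty in Artificial Intelligence, 2010.

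\bibitem{BCR} R. Buckdahn, P. Cardaliaguet, and C. Rainer, \emph{Nash equilibrium payoffs for nonzero-sum stochastic differential games}, SIAM J. Control Optim. \textbf{43} (2004).

\bibitem{CaH} P. E. Caines and M. Huang, \emph{Graphon mean field games and their equations}, SIAM J. Control Optim. \textbf{59} (2021).

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions, \emph{The master equation and the convergence problem in mean field games}, Princeton University Press, 2019.

\bibitem{CR} P. Cardaliaguet and C. Rainer, \emph{An example of multiple mean field limits in ergodic differential games}, arXiv:1907.09785.

\bibitem{CH} T. Chen and M. Huang, \emph{Risk-sensitive linear-quadratic-Gaussian graphon mean-field games}, arXiv:2604.23313.

\bibitem{CM} D. Cioranescu and F. Murat, \emph{A strange term coming from nowhere}, Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997.

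\bibitem{Dj} M. F. Djete, \emph{Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls}, arXiv:2108.02992.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian motion and stochastic calculus}, 2nd ed., Springer, 1991.

\bibitem{Kr} N. V. Krylov, \emph{Controlled diffusion processes}, Springer, 1980.

\bibitem{La} D. Lacker, \emph{On the convergence of closed-loop Nash equilibria to the mean field game limit}, Ann. Appl. Probab. \textbf{30} (2020); arXiv:1808.02745.

\bibitem{LLF} D. Lacker and L. Le Flem, \emph{Closed-loop convergence for mean field games with common noise}, Ann. Appl. Probab. \textbf{33} (2023); arXiv:2107.03273.

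\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007).

\bibitem{Li} G. M. Lieberman, \emph{Second order parabolic differential equations}, World Scientific, 1996.

\bibitem{LFB} H. Liu, D. Firoozi, and M. Breton, \emph{LQG risk-sensitive single-agent and major-minor mean-field game systems: a variational framework}, arXiv:2305.15364.

\bibitem{Mi} J. A. Mirrlees, \emph{The theory of moral hazard and unobservable behaviour: Part I}, Rev. Econom. Stud. \textbf{66} (1999).

\bibitem{SBR} N. Saldi, T. Ba\c{s}ar, and M. Raginsky, \emph{Discrete-time risk-sensitive mean-field games}, arXiv:1808.03929.

\bibitem{TZB} H. Tembine, Q. Zhu, and T. Ba\c{s}ar, \emph{Risk-sensitive mean-field games}, IEEE Trans. Automat. Control \textbf{59} (2014).

\bibitem{WH} Y. Wang and M. Huang, \emph{Risk-sensitive linear-quadratic mean-field games: asymptotic solvability and decentralized $O(1/N)$-Nash equilibria}, J. Syst. Sci. Complex. \textbf{38} (2025).

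\end{thebibliography}

\end{document}
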